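# The Blackwell Prediction Algorithm with a Fair Coin, and Its Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Blackwell's algorithm randomizes its guess of the next term of a 0-1 sequence, it uses a coin whose bias is computed anew at each step. We ask what happens if a fair coin is used instead. An opponent who sees the past guesses can then defeat the algorithm. In Sect. 1 we show that no sequence fixed in advance can. Almost surely, the number of correct guesses falls short of the count of the more frequent symbol by at most $(1+o(1))\,n/(2\log_2 n)$. This holds however ties are treated, and it is sharp, constant included, for the worst treatment.

In Sect. 2 we pass to $k$ categories and draw uniformly from those which have done at least as well as the algorithm. For fixed $k$, the largest expected shortfall over fixed sequences is then asymptotic to $\sqrt{2(k-1)n/\pi}$. In Sect. 3 we show that the same rule is consistent for every fixed sequence of payoff vectors in $[0,1]^k$, but that its worst expected regret there has the exact order $\min(n,\,kn/\log n)$.

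## 1 The Fair Coin Algorithm

Suppose that a fixed 0-1 sequence $x_1,x_2,\ldots$ is guessed term by term, the guesses being $p_1,p_2,\ldots$. Among the first $n$ terms, let $G_n(i)$ be the number equal to $i$ and $C_n$ the number guessed correctly. The *regrets* are

$$R_n(i)=G_n(i)-C_n,\qquad R_n=\max_i R_n(i). \tag{1}$$

Following Lerche and Sarkar (1994), put $\mu_n=(G_n(1)/n,\,C_n/n)$. The diagonals cut the unit square into a top triangle $S$, a left triangle $D_1$, a right triangle $D_2$ and a bottom triangle $D_3$. The Euclidean distance to $S$ satisfies $d(\mu_n,S)\le R_n^+/n\le\sqrt2\,d(\mu_n,S)$.

The algorithm derived from Blackwell (1956) guesses 0 in $D_1$ and 1 in $D_2$. In $D_3$ it guesses $i$ with probability proportional to $R_n(i)$. It achieves $d(\mu_n,S)\to0$ almost surely. To explain the choice of probabilities, Lerche and Sarkar try a fair coin in $D_3$ (their Case 3b) and observe that the conditional expected distance to $S$ can then increase. We ask whether the fair coin really fails.

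Call an algorithm *fair* if, whenever $R_t>0$, it draws $p_{t+1}$ uniformly from a set $B_t$ with

$$\{i: R_t(i)>0\}\subseteq B_t\subseteq\{i:R_t(i)\ge0\}. \tag{2}$$

Thus it agrees with Blackwell's algorithm inside $D_1$ and $D_2$ and tosses a fair coin inside $D_3$. Its treatment of ties $R_t(i)=0$ may depend on $t$ and on the past in any way. When $R_t\le0$ its guess is unrestricted.

The *standard* fair algorithm always takes $B_t=\{i:R_t(i)\ge0\}$. The regret for the symbol just guessed does not change, so for this algorithm $R_t\ge0$ and $B_t$ is never empty.

An opponent who reacts to the guesses defeats the standard algorithm. Let him choose $x_{t+1}=0$ when $R_t(1)=0$, and $x_{t+1}=1$ when $R_t(1)=-1$. The play splits into independent cycles. Each contains a geometric number of zeros with mean 2, a single 1, and exactly one correct guess. Hence $\mu_n\to(\frac13,\frac13)\notin S$. The almost supermartingale proof for Blackwell's algorithm also covers reacting opponents, so it cannot be adapted to the fair coin. Nevertheless its conclusion holds for fixed sequences.

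**Theorem 1** *(a) For every fair algorithm and every fixed infinite 0-1 sequence,*

$$\limsup_{n\to\infty}\frac{R_n\log_2n}{n}\le\frac12\quad\text{almost surely.} \tag{3}$$

*In particular, $d(\mu_n,S)\to0$ almost surely.*

*(b) For every $\varepsilon>0$ there are a fixed sequence and a fair algorithm, whose treatment of ties depends on time only, such that $R_n\sim n/(2\log_2n)$ with probability at least $1-\varepsilon$.*

The opponent above has to know on which side of a diagonal $\mu_n$ lies, and the earlier tosses hide this from a fixed sequence. Noise is used to hide a discontinuity by Hannan (1957), who perturbs the counts, and by Li and Tewari (2018), who subsample the past. Here the only noise is the algorithm's own score $C_n$, and the sequence can influence how widely it is spread. Part (b) exploits this influence.

**Proof of (b).** Choose positive integers $s_d\sim\log_2d$ with $\sum_{d\ge0}2^{-s_d}\le\varepsilon$. The sequence consists of stages $d=0,1,2,\ldots$, stage $d$ being the word $(01)^{s_d-1}0$. At the times preceding a 0, toss the coin if $R_t(1)\ge0$. At the other times, toss it if $R_t(1)>0$. When the coin is not tossed, guess 0. Since $R_t(0)\ge R_t(1)$ throughout, this obeys (2).

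In stage $d$ we have $R_t(1)=R_t-d$ before each 0 and $R_t(1)=R_t-d-1$ before each 1. So a 0 never lowers $R_t$, and it raises $R_t$ by one with probability $\frac12$ if $R_t\ge d$. A 1 can lower $R_t$, by one, only if $R_t\ge d+2$.

Therefore, if $R_t\ge d$ at the start of stage $d$, then $R_t\ge d$ throughout the stage, and $R_t\ge d+1$ at its end except with probability at most $2^{-s_d}$. Stage $d$ begins at a time asymptotic to $2d\log_2d$. Together with (a), this gives (b). ∎

The proof of (a) places auxiliary copies of the algorithm in the way of the real one. The tools will be needed again, so we set them up for $k$ actions with fixed payoff vectors $g_t\in[0,1]^k$. Put $G_t(i)=\sum_{s\le t}g_s(i)$ and $C_t=\sum_{s\le t}g_s(p_s)$, and define regrets, fair algorithms and the standard algorithm as before. Prediction is the case $g_t(i)=1\{x_t=i\}$.

**Shadows.** For real $c$ let

$$E_t(c)=\{i:G_t(i)\ge c\},\qquad m_t(c)=|E_t(c)|,\qquad z_t(c)=\sum_i(G_t(i)-c)^+ .$$

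Then $z_t'=-m_t$ except at finitely many points. Put $Z_t=z_t(C_t)$, so that $R_t\le Z_t$.

A *shadow* is a standard algorithm started at some time $\tau$ with a real score $Y_\tau\le\max_iG_\tau(i)$. It draws $q_{t+1}$ uniformly from $E_t(Y_t)$ and moves to $Y_{t+1}=Y_t+g_{t+1}(q_{t+1})$. Its *level* is $z_t(Y_t)$. A positive level determines the score.

**Lemma** *The level of a shadow can be written as*

$$z_t(Y_t)=z_\tau(Y_\tau)+M_t+A_t,\qquad M_\tau=A_\tau=0, \tag{4}$$

*where $A$ is nondecreasing and $M$ is the martingale with increments $\sum_{i\in E_t(Y_t)}\big(g_{t+1}(i)-g_{t+1}(q_{t+1})\big)$.*

*Suppose that finitely many shadows $Y^j$, possibly dependent, start at time $\tau$ from positive levels having densities whose sum is at most $\lambda$. Then the densities of the $Y_t^j$ sum to at most $\lambda m_t$ for every $t\ge\tau$, and*

$$\sum_j\mathbb E A^j_n\le2k^2\lambda n. \tag{5}$$

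*Proof.* Put $a_i=G_t(i)-Y_t$ and $h_i=g_{t+1}(i)-g_{t+1}(q_{t+1})\in[-1,1]$. The number

$$(a_i+h_i)^+-a_i^+-h_i1\{a_i\ge0\}$$

lies in $[0,1]$ and vanishes unless $|a_i|<1$. Summing over $i$ gives (4), with $0\le A_{t+1}-A_t\le\#\{i:|G_t(i)-Y_t|<1\}$.

Let $\varphi_t$ be the sum of the densities of the $Y_t^j$. Since $z_\tau'=-m_\tau$, we have $\varphi_\tau\le\lambda m_\tau$. Moreover $i\in E_t(c-g_{t+1}(i))$ if and only if $i\in E_{t+1}(c)$. Hence, by induction,

$$\varphi_{t+1}(c)=\sum_{i\in E_{t+1}(c)}\frac{\varphi_t(c-g_{t+1}(i))}{m_t(c-g_{t+1}(i))}\le\lambda m_{t+1}(c).$$

In particular $\sum_jP(|G_t(i)-Y_t^j|<1)\le2k\lambda$ for each $i$, which gives (5). ∎

The invariance of the weight $m_t$ used here is the one underlying slice sampling (Neal 2003).

**Coupling.** Say that a fair algorithm *touches* a shadow at time $t$ if $Y_t-1\le C_t<Y_t$. In that case $R_t>0$, and (2) gives

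$$E_t(Y_t)\subseteq B_t\subseteq E_t(Y_t-1). \tag{6}$$

Take independent uniform variables $V_t$ on $[0,1]$, independent of the shadows. At a touching time, let the algorithm *copy* the shadow, $p_{t+1}=q_{t+1}$, if $V_t\le m_t(Y_t)/|B_t|$. Otherwise let it draw uniformly from $B_t\setminus E_t(Y_t)$. Given the joint past, $p_{t+1}$ is then uniform on $B_t$, so the law of the algorithm is unchanged.

The difference $C_t-Y_t$ changes by at most one per step, and copying preserves it. Hence the inequality $C_t\ge Y_t-1$ can be lost only at a touching time at which the algorithm does not copy and the shadow has a positive payoff.

**Blocks.** Fix a horizon $n$ and a width $W>2k$. For $b\ge0$ let $I_b=[bW,(b+1)W)$, and let $\tau_b$ be the first time with $Z_t\ge bW$. Then $Z_{\tau_b}\le bW+k$. Conditionally on the past until $\tau_b\le n$, we shall start new shadows at that time.

Suppose that one of them keeps its level in $(bW+k,\,(b+1)W-k)$ until time $n$. Its starting score is then below $C_{\tau_b}$. If the inequality $C_t\ge Y_t-1$ is not lost by time $n$, then $Z_t\le z_t(Y_t)+k<(b+1)W$ throughout, so $\tau_{b+1}>n$.

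In this way we shall find constants $\pi_b$ with $P(\tau_{b+1}>n\mid\text{past until }\tau_b)\ge\pi_b$ on $\{\tau_b\le n\}$. Successive conditioning then gives, for every $K$,

$$P\Big(\max_{t\le n}R_t\ge KW\Big)\le P(\tau_K\le n)\le\exp\Big(-\sum_{b<K}\pi_b\Big). \tag{7}$$

**Proof of (a).** Fix $0<\delta<\frac1{10}$ and put

$$\ell=\log_2n,\qquad W=n^{1-\delta},\qquad v=n^{2\delta},\qquad J=\lfloor(1-2\delta)W/v\rfloor .$$

Below, $n$ is large in terms of $\delta$ only. Let $\Delta_t=|G_t(0)-G_t(1)|$, and let $u_b$ be the number of $t<n$ with $\Delta_t\in I_b$ and $\Delta_{t+1}=\Delta_t+1$. Call block $b$ *light* if $u_b\le(1-7\delta)W\ell$. We first show that one can take $\pi_b=\delta/4$ for a light block.

*Step 1. The shadows.* At time $\tau_b$ start shadows $Y^1,\ldots,Y^J$ at the levels $bW+\delta W+(j-\Theta)v$, where $\Theta$ is uniform on $[0,1]$. The Lemma applies with $\lambda=1/v$. At each time, let all shadows which need a coin use the same toss.

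The counts are integers, so shadows with the same value of $\lceil Y_t^j\rceil$ make the same guess. These values increase by 0 or 1 at each step. Hence the order

$$\lceil Y^1_t\rceil\ge\lceil Y_t^2\rceil\ge\cdots\ge\lceil Y^J_t\rceil \tag{8}$$

is preserved. Touching means $C_t=\lceil Y_t^j\rceil-1$. So all shadows touched at one time make the same guess, and the coupling can be applied to the whole family.

*Step 2. Most shadows stay apart.* Call $j$ *regular* if, up to time $n$,

$$\max_t|M_t^j|\le\delta W/4,\qquad A_n^j\le v/4,\qquad \max_t|M^{j+1}_t-M^j_t|\le v/2,$$

the last condition being omitted for $j=J$.

The increment of $M^j$ is a random sign, common to all $j$, when $\lceil Y_t^j\rceil\le\min_iG_t(i)$, and is zero otherwise. By (8), at most one of the martingales $M^{j+1}-M^j$ moves at any time. Their variances therefore sum to at most $n$. By Kolmogorov's inequality, Markov's inequality and (5), the expected number of irregular indices is at most

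$$\frac{16Jn}{\delta^2W^2}+\frac{32n}{v^2}+\frac{4n}{v^2}=o(J), \tag{9}$$

because $J$ has order $n^{1-3\delta}$ while $n/v^2=n^{1-4\delta}$.

The level of a regular shadow stays in $I_b$, at distance at least $\delta W/2$ from its ends. If $j<J$ is regular, the level of $Y^{j+1}$ always exceeds that of $Y^j$ by at least $v/4>2$. Since $z_t$ is 2-Lipschitz, $Y^j_t-Y_t^{j+1}>1$. By (8), the integers $\lceil Y_t^j\rceil$ belonging to regular indices are distinct at all times up to $n$.

*Step 3. Many shadows are seldom in danger.* Call $t\in[\tau_b,n)$ *dangerous* for $j$ if $\lceil Y_t^j\rceil=\min_iG_t(i)+1$ and $x_{t+1}$ is the symbol with the larger count. The first condition forces the counts to differ.

By (6), the probability of copying a touched shadow is 1 unless $\lceil Y_t^j\rceil=\min_iG_t(i)+1$. In that case the probability is at least $\frac12$, and the shadow guesses the symbol with the larger count. Thus $C_t\ge Y^j_t-1$ can be lost only at a dangerous time with $V_t>\frac12$.

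Let $\nu_j$ count the dangerous times for $j$ with $\Delta_t\in I_b$. At a dangerous time the level lies in $[\Delta_t-1,\Delta_t)$, so for regular $j$ all dangerous times are counted. At such a time $Y_t^j$ lies in a given unit interval on which $m_t=1$. The Lemma therefore gives

$$\frac1J\sum_j\mathbb E\nu_j\le\frac{u_b}{vJ}\le(1-5\delta)\ell .$$

Call $j$ *good* if it is regular and $\nu_j\le(1-4\delta)\ell$. By Markov's inequality and (9), the expected fraction of good indices is at least $\delta/(1-4\delta)-o(1)\ge\delta$. Hence, with probability at least $\delta/2$, there are at least $\delta J/2$ good indices.

*Step 4. One shadow is not passed.* Condition on the paths of all the shadows, and suppose that at least $\delta J/2$ indices are good. By Step 2, their sets of dangerous times are disjoint. So the events

$$\{V_t\le\tfrac12\text{ at every dangerous time for }j\},\qquad j\text{ good},$$

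are independent. Each has probability $2^{-\nu_j}\ge n^{4\delta-1}$, and each implies $\tau_{b+1}>n$. The probability that none occurs is at most $\exp(-\frac12\delta Jn^{4\delta-1})$, which tends to zero. Thus $\pi_b=\delta/4$ is admissible.

*Step 5. Many blocks are light.* Let

$$K=\Big\lceil \frac{n}{2(1-8\delta)W\ell}\Big\rceil .$$

The path $\Delta$ crosses each edge $(d,d+1)$ upward at most once more than downward. Hence $\sum_{b<K}u_b\le(n+KW+1)/2=(1+o(1))n/2$. The fraction of the first $K$ blocks which are not light is therefore at most

$$(1+o(1))\frac{1-8\delta}{1-7\delta}\le1-\delta .$$

By (7), $P(R_n\ge KW)\le\exp(-\delta^2K/4)$. This is summable in $n$, since $K\ge n^\delta/(2\ell)$. Also $KW\sim n/(2(1-8\delta)\ell)$. The Borel–Cantelli lemma, followed by $\delta\to0$, gives (3). ∎

## 2 A $k$-Category Generalization of the Fair Coin Algorithm

Now let the sequence take values in $\{0,\ldots,k-1\}$. Blackwell's algorithm was carried over to $k=3$ by Lerche and Sarkar (1994), and to all $k$ by Lerche (2011). For $k=3$ the planes $R_n(i)=0$ are the three cuts of the prediction prism. The seven pieces outside the target correspond to the nonempty sets of categories with positive regret, and in each piece a fair algorithm rolls a fair die on that set.

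Theorem 3 below shows that every fair algorithm approaches the target on every fixed sequence. For the standard algorithm much more is true: the slow rate of Theorem 1 disappears. Let $\eta_1,\eta_2,\ldots$ be independent, equal to $1$ with probability $1-1/k$ and to $1-k$ with probability $1/k$. They have mean 0 and variance $k-1$. Put

$$L_n=\max_{0\le s\le n}(\eta_1+\cdots+\eta_s).$$

**Theorem 2** *Let $k\ge2$. For the standard algorithm, every fixed sequence with $k$ categories, and every $n$, the regret $R_n$ is stochastically dominated by $L_n+k-1$. In particular $\mathbb ER_n\le\sqrt{(k-1)n}+k-1$. For fixed $k$, as $n\to\infty$,*

$$\max_{x_1,\ldots,x_n}\mathbb ER_n\sim\sqrt{2(k-1)n/\pi}. \tag{10}$$

For $k=2$ and a known horizon, the minimax expected regret over all algorithms is asymptotic to $\sqrt{n/(2\pi)}$ (Cover 1967). So the standard fair coin algorithm, which does not know the horizon, loses asymptotically a factor of exactly 2.

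**Proof of the upper bound.** We compare the distribution function of $C_t$ with a function of the level, in the manner of the duality between reflected and absorbed walks (Siegmund 1976).

Define functions $H_t$ on the nonnegative integers as follows. Start with $H_0(w)=(1-w/k)^+$. Given $H_t$, put $\hat H_t(0)=1$ and

$$\hat H_t(w)=\mathbb EH_t(w-\eta_1)=\Big(1-\frac1k\Big)H_t(w-1)+\frac1kH_t(w-1+k),\qquad w\ge1 .$$

Let $H_{t+1}$ agree with $\hat H_t$ at 0 and at all $w\ge k$, and be affine on $\{0,\ldots,k\}$.

Each $H_t$ is convex and nonincreasing. Indeed, assume this for $H_t$. Since $H_t$ is affine on $\{0,\ldots,k\}$, we have $\hat H_t(1)=H_t(1)$. So the first difference of $\hat H_t$ is the smallest difference of $H_t$. Its later differences are averages of differences of $H_t$, and they are nondecreasing. Thus $\hat H_t$ is convex and nonincreasing, and replacing part of it by a chord preserves this. Convexity also gives $H_t\le\hat H_t\le H_{t+1}$.

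Put $Q_t(c)=P(C_t\le c)$. We claim that

$$Q_t(c)\le H_t(z_t(c))\quad\text{for all integers }c. \tag{11}$$

For $t=0$ both sides are 1 if $c\ge0$, and the left side is 0 otherwise. Assume (11) at time $t$.

*Case 1.* $G_t(x_{t+1})<c$.

An algorithm with score $c$ does not guess $x_{t+1}$. So $Q_{t+1}(c)=Q_t(c)$. Also $z_{t+1}(c)=z_t(c)$, and (11) at time $t+1$ follows from $H_t\le H_{t+1}$.

*Case 2.* $G_t(x_{t+1})\ge c$.

Put $m=m_t(c)\le k$ and $w=z_t(c)$. Then $z_t(c-1)=w+m$ and $z_{t+1}(c)=w+1$. An algorithm with score $c$ guesses correctly with probability $1/m$. By the induction hypothesis and convexity,

$$\begin{aligned}Q_{t+1}(c)&=\Big(1-\frac1m\Big)Q_t(c)+\frac1mQ_t(c-1)\le H_t(w)+\frac{H_t(w+m)-H_t(w)}{m}\\&\le H_t(w)+\frac{H_t(w+k)-H_t(w)}{k}=\hat H_t(w+1)\le H_{t+1}(w+1).\end{aligned}$$

This proves (11).

Next, $L_{t+1}$ has the law of $(L_t+\eta)^+$, where $\eta$ is an independent copy of $\eta_1$. It follows that $H_t(w)\le P(L_t>w-k)$: the right side is 1 for $w<k$, and for $w\ge k$ one uses induction and the definition of $\hat H_t$. For an integer $r\ge0$ take $c=\max_iG_n(i)-r$, so that $z_n(c)\ge r$. Then

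$$P(R_n\ge r)=Q_n(c)\le H_n(r)\le P(L_n+k-1\ge r).$$

The recursion for $L_t$ also gives $\mathbb EL_n^2\le(k-1)n$, and hence the stated bound on $\mathbb ER_n$. By the theorem of Erdős and Kac (1946), $L_n/\sqrt{(k-1)n}$ converges in law to the absolute value of a standard normal variable. Its second moments are bounded, so $\mathbb EL_n\sim\sqrt{2(k-1)n/\pi}$.

**Proof of the lower bound.** Put $h=\lceil n^{3/4}\rceil$ and $n'=n-h$. Let the sequence cycle through $0,1,\ldots,k-1$ until time $n'$, and let it equal 0 afterward.

For $t<n'$ the symbol $x_{t+1}$ has the smallest count. So either $B_t$ contains all categories or it omits $x_{t+1}$. We may therefore realize the algorithm so that $C_{t+1}-C_t\le\beta_{t+1}$, with independent Bernoulli$(1/k)$ variables $\beta_t$. Also $C_s\le\max_iG_s(i)=\lceil s/k\rceil$ for $s\le n'$. Consequently

$$Z_{n'}\ge n'-kC_{n'}\ge\max_{0\le s\le n'}\sum_{s<t\le n'}(1-k\beta_t)-(k-1).$$

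The maximum has the law of $L_{n'}$. By (4), $Z$ is a submartingale, so $\mathbb EZ_n\ge\mathbb EL_{n'}-(k-1)$.

During the last $h$ steps, category 0 has the largest count and belongs to $B_t$. So the number $T$ of correct guesses in these steps stochastically dominates a binomial$(h,1/k)$ variable. For $i\ne0$ we have $R_n(i)=R_{n'}(i)-T$, whence

$$Z_n\le R_n+(k-1)(R_{n'}-T)^+ .$$

Put $a=h/(2k)$. The inequality $(r-a)^+\le r^2/(4a)$, Chernoff's bound and the upper bound already proved give

$$\mathbb E(R_{n'}-T)^+\le\frac{\mathbb ER_{n'}^2}{4a}+ne^{-h/(8k)}=O(n^{1/4}).$$

Thus $\mathbb ER_n\ge\mathbb EL_{n'}-O(n^{1/4})$, and (10) follows. ∎

With arbitrary treatment of ties, the constant of Theorem 1 does not carry over to three categories. In the proof of Theorem 1(b), use the stages $(012)^{s_d-1}0$ and include tied categories only before a 0. A stage then fails with probability at most $3^{-s_d}$. With positive probability the regret is at least $(1-o(1))\,n/(3\log_3n)$, which exceeds $n/(2\log_2n)$. We have not determined the best constant for $k\ge3$.

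## 3 Connection with Regret Matching

For general payoffs, choosing action $i$ with probability proportional to $R_t(i)^+$ is the unconditional regret matching of Hart and Mas-Colell (2000). Hart and Mas-Colell (2001) prove that $R_n^+/n\to0$ against every opponent for a large class of rules, which includes the weights $(R_t(i)^+)^\alpha$ for all $\alpha>0$. Continuity is one of their hypotheses. Fair algorithms are the discontinuous endpoint $\alpha=0$, and the reacting opponent of Sect. 1 shows why that theory must exclude them.

For rules which ignore their own past random choices, fixed sequences are as hard as reacting opponents (Cesa-Bianchi and Lugosi 2006, Sect. 4.1). Fair algorithms use those choices through $C_t$, and for them the two problems differ. The next theorem extends consistency to the endpoint $\alpha=0$ for all fixed payoff sequences in $[0,1]^k$, and gives the exact order of the regret. Logarithms are now natural.

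**Theorem 3** *Let $k\ge2$.*

*(a) For every fair algorithm, every fixed sequence $g_1,g_2,\ldots\in[0,1]^k$ and every $n\ge2$,*

$$P\Big(\max_{t\le n}R_t\ge\frac{72\,kn}{\log n}\Big)\le\exp\Big(-\frac{n^{1/4}}{\log n}\Big). \tag{12}$$

*In particular, $R_n^+/n\to0$ almost surely.*

*(b) There are absolute constants $c_1,c_2,n_0>0$ such that, for the standard algorithm and $n\ge n_0$,*

$$c_1\min\Big(n,\frac{kn}{\log n}\Big)\le\sup_{g_1,\ldots,g_n\in[0,1]^k}\mathbb ER_n\le c_2\min\Big(n,\frac{kn}{\log n}\Big).$$

So with real payoffs the standard treatment of ties no longer prevents the rate $n/\log n$. The reason is that very small payoffs can imitate an unfavorable treatment.

**Proof of (a).** Use blocks of width $W=24k\sqrt n$, with one shadow for each block. Put $r_t(c)=m_t(c-1)-m_t(c)$ and

$$\Lambda_b=\sum_{t<n}\int r_t(c)\,1\{z_t(c)\in I_b\}\,dc .$$

Since $\int r_t(c)\,dc=k$, we have $\sum_b\Lambda_b\le kn$.

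At time $\tau_b$ start a shadow whose level is uniform on the middle third of $I_b$. The Lemma applies with $\lambda=3/W$. The increments of $M$ are bounded by $k$, so

$$P\Big(\max_{t\le n}|M_t|>\frac W8\Big)+P\Big(A_n>\frac W8\Big)\le\frac{(64+48)k^2n}{W^2}<\frac14 .$$

Outside these two events the level stays in $I_b$, at distance at least $W/12>k$ from its ends. Next put

$$\nu=\sum_{\tau_b\le t<n}\frac{r_t(Y_t)}{m_t(Y_t)}\,1\{z_t(Y_t)\in I_b\}.$$

The density bound gives $\mathbb E\nu\le3\Lambda_b/W$. Hence, with probability at least $\frac12$, the level stays in $I_b$ as described and $\nu\le12\Lambda_b/W$.

Condition on such a path of the shadow. By (6), at a touching time

$$\frac{m_t(Y_t)}{|B_t|}\ge\frac{m_t(Y_t)}{m_t(Y_t)+r_t(Y_t)}\ge\exp\Big(-\frac{r_t(Y_t)}{m_t(Y_t)}\Big).$$

With probability $e^{-\nu}$, the variable $V_t$ is at most the right side for every $t\in[\tau_b,n)$. The algorithm then copies at every touching time, and $\tau_{b+1}>n$. So we may take $\pi_b=\frac12\exp(-12\Lambda_b/W)$.

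Let $K=\lceil2\sqrt n/\log n\rceil$. Then $48kn/\log n\le KW\le72kn/\log n$, and Jensen's inequality gives

$$\sum_{b<K}\pi_b\ge\frac K2\exp\Big(-\frac{12kn}{KW}\Big)\ge\frac{n^{1/4}}{\log n}.$$

Now (7) gives (12), and the Borel–Cantelli lemma gives the almost sure statement. ∎

**Proof of (b).** The upper bound follows from (12) and $R_n\le n$.

For the lower bound, divide the actions into a first group of size $\lceil k/2\rceil$ and a second of size $\lfloor k/2\rfloor$. A *step of size* $\sigma\in[-2,2]$ pays $\sigma^+/2$ to each action of the first group and $\sigma^-/2$ to each action of the second. Let $D$ be the sum of the sizes so far, and let $y$ be twice the regret for an action of the first group. Twice the regret for the second group is then $y-D$.

As long as $y\ge0$, a step of size $\sigma$ acts as follows. If $y<D$, then $y$ stays where it is. If $y\ge D$, then $y$ moves to $y+\sigma$ with probability $\theta=\lfloor k/2\rfloor/k\in[\frac13,\frac12]$, and otherwise stays.

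A *cycle* with parameter $0<\varepsilon\le\frac1{20}$ consists of four steps, of sizes

$$-\varepsilon,\qquad1+2\varepsilon,\qquad2\varepsilon,\qquad-1-3\varepsilon .$$

Suppose that it begins with $D=d$, a positive integer, and with $|y-h|<\varepsilon$ for an integer $h\ge d$. Then $D$ visits $d-\varepsilon$, $d+1+\varepsilon$ and $d+1+3\varepsilon$, and returns to $d$. Throughout the cycle, $y$ is at distance less than $5\varepsilon$ from an integer, which we call its *height*. The height rises by one if $y$ moves at the second step, falls by one if $y$ moves at the fourth, and is otherwise unchanged. We need two facts.

(i) *The final height is at least $\min(h,d+1)$.* This is clear if $h\ge d+2$, or if $y$ moves at the second step. In the remaining case $y<d+1+\varepsilon$ after the second step, so $y$ cannot move at the third or the fourth. In particular, $y$ stays positive.

(ii) *If $h=d$, the final height is $d+1$ with probability at least $\frac29$.* After the first step we have $D=d-\varepsilon\le y<d+\varepsilon$, whether or not $y$ has moved. With probability $\theta(1-\theta)\ge\frac29$, it moves at the second step and stays at the third. Then $y<d+1+3\varepsilon=D$, so it stays at the fourth.

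Now put $s=\lceil4\log n\rceil$ and $N=\lfloor(n/2-1)/(4s+1)\rfloor$. Begin with a step of size 1, which gives $y=D=1$ with probability $\theta$. Continue with stages $d=1,\ldots,N$, each consisting of $s$ cycles followed by a step of size 1. Give the $i$th cycle of the whole sequence the parameter $5^{i-n}$. Steps of size 1 do not change the distance of $y$ from the integers, so the condition on that distance passes from each cycle to the next.

By (i) and (ii), if stage $d$ begins with height at least $d$, it ends with height at least $d+1$ except with probability at most $(7/9)^s\le1/n$. The construction takes at most $n/2$ steps. At its end, with probability at least $\theta(1-N/n)\ge\frac14$, every action of the first group has regret at least $\rho=N/2$.

Next, for $T=\lfloor\min(n/2,\,k\rho/4)\rfloor$ steps, pay 1 to a single action of the first group and 0 to all other actions. After that pay nothing. On the event just described, the whole first group belongs to $B_t$ as long as the algorithm has earned at most $\rho$ in this phase. Until then it earns with probability at most $2/k$ per step. By Markov's inequality for a binomial$(T,2/k)$ variable, it earns more than $\rho$ with conditional probability at most $2T/(k\rho)\le\frac12$.

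If it earns at most $\rho$, its regret for the paid action is at least $\rho+T-\rho=T$. Since $R_n\ge0$, we obtain $\mathbb ER_n\ge T/8$. As $\rho$ has order $n/\log n$, this is the lower bound. ∎
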